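# Tuning-free matrix completion under unknown non-uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Ma proved Frobenius, spectral and entrywise error bounds for the square-root matrix completion estimator under uniform sampling. We prove bounds in all three norms for the same estimator when the sampling probabilities are unknown and arbitrary up to a bounded ratio. The Frobenius bound is minimax optimal. No condition number or signal-strength assumption appears, and the target need only be approximately low rank. The tuning constant may be any fixed number above 2, which is the exact threshold. The spectral bound contains a design factor between $1$ and $\sqrt r$, and some designs force the value $\sqrt r$. With an outlier variable added, the program remains tuning-free and the bounds extend to symmetric noise without any moments.

## 1 Introduction

In noisy matrix completion one estimates $L^\star\in\mathbb R^{n\times n}$ from
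$$M_{ij}=L^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega .$$
Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. We study the convex program
$$\min_{L,S}\ \|\mathcal P_\Omega(L+S-M)\|_F+\lambda\|L\|_*+\gamma\sum_{i,j}|S_{ij}|. \tag{1}$$
The choice $\gamma=\infty$ forces $S=0$ and gives *square-root MC*, a matrix analogue of the square-root Lasso [BCW11]. Finite $\gamma$ gives square-root principal component pursuit [ZYW21] with missing data.

Yang and Ma [YM22, Theorem 1] analyzed square-root MC with $\lambda=C/\sqrt n$ for a large constant $C$. In their model every entry is seen with the same probability $p$, and the noise is i.i.d. sub-Gaussian with variance $\sigma^2$. The target is $\mu$-incoherent, with rank $r$, condition number $\kappa$ and least nonzero singular value $\sigma_{\min}$. Put $\zeta=\sigma\sqrt{n/p}/\sigma_{\min}$. If $np\gg\kappa^4\mu^2r^2\log^3n$ and $\zeta\ll(\kappa^4\mu r\log n)^{-1/2}$, they show that the error $\Delta$ obeys
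$$\|\Delta\|_F\lesssim\kappa\zeta\|L^\star\|_F,\qquad \|\Delta\|\lesssim\zeta\|L^\star\|,\qquad \|\Delta\|_\infty\lesssim\zeta\sqrt{\kappa^3\mu r\log n}\,\|L^\star\|_\infty. \tag{2}$$
They list non-uniform sampling and outliers as open problems. This leads to our question:

*Does a tuning-free convex program remain accurate, entry by entry, when the sampling probabilities and the noise law are both unknown?*

**Our contributions.** Theorem 1 gives a positive answer. With its corollary it recovers (2), and it goes further in four ways.

1. It covers all sampling probabilities $p_{ij}\in[p,Kp]$. They are neither modelled nor estimated.
2. With finite $\gamma$, it covers Cauchy noise and a constant fraction of randomly signed outliers.
3. It needs no condition on $\kappa$ or $\zeta$, and no exact low rank.
4. It identifies the sharp tuning constant for square-root MC.

The proof of (2) passes through a rank-$r$ nonconvex problem. In our setting the convex solution need not have rank $r$, so we analyze it directly. We represent its singular vectors by a resolvent that is stable without a spectral gap.

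**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The largest absolute entry is $\|A\|_\infty$, and the largest row norm is $\|A\|_{2,\infty}$. The factorization norm
$$\|A\|_{\rm fac}=\min\{\|X\|_{2,\infty}\|Y\|_{2,\infty}:A=XY^\top\}$$
satisfies $\|A\|_\infty\le\|A\|_{\rm fac}\le\|A\|_F$ and $\|A\circ B\|\le\|A\|_{\rm fac}\|B\|$, where $\circ$ is the entrywise product.

The dilation of $A$ is $\widetilde A=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$. A *line* is a row or column of $A$. We index lines by the rows $1,\dots,2n$ of $\widetilde A$.

If $L=U\Sigma V^\top$ is a compact SVD, put $Y(L)=\begin{bmatrix}U\\V\end{bmatrix}$. The subdifferential
$$\partial\|L\|_*=\{UV^\top+Z:\ U^\top Z=0,\ ZV=0,\ \|Z\|\le1\}$$
is monotone in $L$. Each of its elements $G$ satisfies
$$\widetilde G\,Y(L)=Y(L),\qquad LG^\top\succeq0. \tag{3}$$

Throughout, $K\ge9$ is fixed. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$.

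## 2 Main results

**Assumption 1.** The indicators $\delta_{ij}=\mathbf 1\{(i,j)\in\Omega\}$ are independent with means $p_{ij}$. These satisfy $p_{ij}\le Kp$, where $p=\min_{i,j}p_{ij}$.

**Assumption 2.** The $E_{ij}$ are independent of each other and of $\Omega$. For some $\sigma>0$, one of the following two cases holds.

- (a) Each $E_{ij}$ has mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $K\sigma$.
- (b) Each $E_{ij}$ is symmetric, and
$$\mathbb P(|E_{ij}|\le\sigma)\ge\tfrac1K,\qquad \mathbb P(|E_{ij}|\ge\sigma)\ge\tfrac12,\qquad \mathbb P(|E_{ij}|>K\sigma)\le\tfrac1{20}.$$

**Assumption 3.** Let $L^\star=\sum_ks_ku_kv_k^\top$ be an SVD, and set $\omega_k=\min\{1,s_k/(\sigma\sqrt{n/p})\}$. For some $\mu,r\ge1$,
$$\sum_k\omega_k\le r,\qquad \max_i\sum_k\omega_ku_{k,i}^2\le\frac{\mu r}n,\qquad \max_j\sum_k\omega_kv_{k,j}^2\le\frac{\mu r}n .$$

Every $\mu$-incoherent matrix of rank $r$ satisfies Assumption 3. So do full-rank matrices with a sufficiently small incoherent tail.

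The design enters through the factor
$$\rho=\min\big\{\sqrt r,\ \|[p/p_{ij}]\|_{\rm fac}\big\}\in[1,\sqrt r].$$
In case (b) we use this definition if the $E_{ij}$ are i.i.d. with a density bounded by $K/\sigma$, and otherwise set $\rho=\sqrt r$.

The factorization norm above equals $1$ for uniform sampling, for product designs $p_{ij}=a_ib_j$, and for logistic designs $p_{ij}=(1+e^{-a_i-b_j})^{-1}$. It is at most $\sqrt k$ if $[p_{ij}]$ has $k$ distinct rows.

Let $N=|\Omega|$, and let $m$ be the largest number of observations on a line. We tune (1) by
$$\lambda=C_\lambda\sqrt{m/N},\qquad
\begin{cases}\gamma=\infty,\quad 2+1/K\le C_\lambda\le K&\text{in case (a)},\\ \gamma=4/\sqrt N,\quad 9\le C_\lambda\le K&\text{in case (b)}.\end{cases}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and put $d=\rho^2\mu r+\log n$. Suppose that $np\ge C_{\rm sample}\,d^2$, where $C_{\rm sample}$ is large enough in terms of $K$. With probability $1-O(n^{-3})$, simultaneously for all permitted $C_\lambda$ and all minimizers $(\widehat L,\widehat S)$ of (1), the error $\Delta=\widehat L-L^\star$ satisfies*
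$$\begin{aligned}
\|\Delta\|_F&\lesssim\sigma\sqrt{nr/p}, &\qquad \|\Delta\|&\lesssim\rho\,\sigma\sqrt{n/p},\\
\|\widetilde\Delta\|_{2,\infty}&\lesssim\sigma\sqrt{d/p}, &\qquad \|\Delta\|_\infty\le\|\Delta\|_{\rm fac}&\lesssim\sigma d/\sqrt{np}.
\end{aligned}\tag{4}$$

**Optimal Frobenius error for every design.** The rate $\sigma\sqrt{nr/p}$ is minimax for uniform sampling and Gaussian noise [KLT11, NW12]. Any design in Assumption 1 arises by discarding entries from a uniform design of rate $\min\{Kp,1\}$, so the lower bound persists. When $\mu,r=O(1)$, order $n\log^2n$ observations suffice. Every entry is then estimated within a factor $\log n$ of the optimal root-mean-square error.

**Tuning-free property and robustness.** The choices $C_\lambda=3$ in case (a) and $C_\lambda=9$ in case (b) use no unknown quantity, not even $K$.

Case (b) contains every i.i.d. symmetric law for which $|E_{ij}|$ has a positive median $\sigma$ and a $95\%$ quantile at most $K\sigma$. It also contains Gaussian noise with comparable variances in which each entry is independently corrupted, with probability at most $4\%$, by a randomly signed outlier of any size.

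**Comparison under uniform sampling.** Here $\rho=1$ in case (a), and the sample size condition reads $np\gg\mu^2r^2+\log^2n$. Since $m/N=(1+o(1))/n$, the theorem covers $\lambda=C/\sqrt n$ for every fixed $C>2$. The first two bounds in (4) imply the first two in (2). For the third we use a refinement.

**Corollary 1.** *In case (a) of Theorem 1, suppose that $p_{ij}\equiv p$, that $L^\star$ is $\mu$-incoherent of rank $r$, and that $\zeta\le c/\sqrt{\log n}$. With probability $1-O(n^{-3})$,*
$$\|\Delta\|_\infty\lesssim\mu r\sigma\sqrt{\log n/(np)}.$$

For the smallest valid $\mu$, some line of $L^\star$ has norm at least $\sigma_{\min}\sqrt{\mu r/n}$. Hence $\|L^\star\|_\infty\ge\sigma_{\min}\sqrt{\mu r}/n$, and the corollary implies the last bound in (2).

**Sharpness.** For square-root MC, neither the worst-case design factor in the spectral bound nor the constant $2$ can be improved.

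**Proposition 1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $\gamma=\infty$.*

*(i) Let $r$ be a sufficiently large power of two dividing $n$. Suppose that $p\le1/2$, $np\ge C(r^2+\log n)^2$ and $C_\lambda=32$. There are a design with $p_{ij}\in\{p,2p\}$ and a rank-$r$ target with $\mu=\kappa=1$ such that $\|\Delta\|\gtrsim\sqrt r\,\sigma\sqrt{n/p}$ with probability $1-O(n^{-3})$.*

*(ii) Let $p=1$ and fix $0<C_\lambda<2$. For any target, $\|\Delta\|_F\ge c(C_\lambda)\,\sigma n$ with probability tending to one, where $c(C_\lambda)>0$.*

Appendix D proves these two statements. It also treats the noiseless case.

## 3 Outline of the proof

Let $\psi_b$ clip its argument to $[-b,b]$, and let $H_b(x)=\int_0^x\psi_b$ be the Huber loss. We first study
$$\min_L\ \frac1p\sum_{(i,j)\in\Omega}H_b(L_{ij}-M_{ij})+\tau\|L\|_* . \tag{5}$$
Let $\bar m\in[np,Knp]$ be the largest expected number of observations on a line. In case (a), take $b=\infty$ and $v=\sigma$. In case (b), allow $b\in[2\sigma,20K\sigma]$ and put $v=b$. Let $\mathcal R$ be the set of such pairs $(\tau,b)$ with
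$$2+\frac1{2K}\le\frac{\tau p}{v\sqrt{\bar m}}\le2K .$$
On $\mathcal R$ we have $\tau\asymp\sigma\sqrt{n/p}$. The hypotheses of Theorem 1 are in force throughout. In particular, $n$ is large and $r\le n$.

**Step 1: An accurate approximate solution.**

**Lemma 1.** *Fix $(\tau,b)\in\mathcal R$. On an event of probability $1-O(n^{-100})$, there are $L^\circ$ and $G^\circ\in\partial\|L^\circ\|_*$ such that $L^\circ-L^\star$ obeys (4) and*
$$\|\tau G^\circ+p^{-1}\mathcal P_\Omega\psi_b(L^\circ-M)\|_F\lesssim n^{-19}\tau .$$

**Step 2: Passing to exact solutions.**

**Lemma 2.** *On the same event, let $(\tau',b')\in\mathcal R$ satisfy $|\tau'-\tau|+|b'-b|\le n^{-22}\tau$, omitting the second term in case (a). Every minimizer $L'$ of (5) with parameters $(\tau',b')$ obeys $\|L'-L^\circ\|_F\lesssim n^{-19}\tau$.*

**Proof of Theorem 1.** Apply both lemmas on a net of $\mathcal R$ with $O(n^{44})$ points. With probability $1-O(n^{-3})$, the bounds (4) then hold for every minimizer of (5) and every $(\tau,b)\in\mathcal R$.

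Put $\epsilon_0=1/(20K)$. For large $C_{\rm sample}$, all these minimizers have entrywise error at most $\epsilon_0\sigma/4$. By Chernoff's bound we may also assume $|\sqrt{m/\bar m}-1|\le\epsilon_0$.

It remains to locate $\widehat\theta=\|\mathcal P_\Omega(\widehat L+\widehat S-M)\|_F$. For $\theta>0$, replace the first term of (1) by $\|\mathcal P_\Omega(L+S-M)\|_F^2/(2\theta)$. Eliminating $S$ gives (5) with $\tau=\lambda\theta/p$ and $b=\gamma\theta$. Take a minimizer, with residual norm $R_\theta=\|\mathcal P_\Omega\psi_b(L_\theta-M)\|_F$ and total penalty $\pi_\theta$. Let $\widehat\pi$ be the penalty of $(\widehat L,\widehat S)$. Then
$$\frac{R_\theta}\theta(\widehat\theta-R_\theta)\ \ge\ \pi_\theta-\widehat\pi\ \ge\ \widehat\theta-R_\theta .$$
The first inequality uses first-order optimality and Cauchy–Schwarz. The second uses optimality in (1). Consequently
$$R_\theta>\theta\ \Rightarrow\ \widehat\theta>\theta,\qquad R_\theta<\theta\ \Rightarrow\ \widehat\theta<\theta. \tag{6}$$

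In case (a), take $\theta_\pm=(1\pm\epsilon_0)\sigma\sqrt N$. Every $\theta\in[\theta_-,\theta_+]$ gives a pair in $\mathcal R$. By Bernstein's inequality, $\|\mathcal P_\Omega E\|_F$ lies within $\epsilon_0\sigma\sqrt N/4$ of $\sigma\sqrt N$ with the required probability. Thus $\theta_-<R_\theta<\theta_+$ on this interval.

In case (b), $\theta=b\sqrt N/4$. Let $\theta_-$ and $\theta_+$ correspond to $b=2\sigma$ and $b=20K\sigma$. Again the whole interval gives pairs in $\mathcal R$. By Hoeffding's inequality we may assume that at least $45\%$ of the observed entries have $|E_{ij}|\ge\sigma$, and that at most $5.1\%$ have $|E_{ij}|>K\sigma$. Hence
$$R_{\theta_-}^2\ge0.45N(0.9\sigma)^2>\theta_-^2,\qquad R_{\theta_+}^2\le(0.051+0.01)N(20K\sigma)^2<\theta_+^2 .$$

In both cases (6) gives $\widehat\theta\in(\theta_-,\theta_+)$. We have $x\le x^2/(2\widehat\theta)+\widehat\theta/2$, with equality at $x=\widehat\theta$. Therefore $\widehat L$ minimizes (5) for the pair $(\lambda\widehat\theta/p,\gamma\widehat\theta)\in\mathcal R$, and (4) follows. ∎

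### 3.1 Proof of Lemma 1

Rescale so that $\tau=1$. Then $\sigma\asymp\sqrt{p/n}$. Set
$$\nu_0=\mu r/n,\qquad \nu=d/n,\qquad a=c_0\sigma,\qquad w_{ij}=p_{ij}/p .$$
We first choose $c_0\le1/2$ small in terms of $K$, and then choose $C_{\rm sample}$ large. Thus
$$a\sqrt{n/p}\lesssim c_0,\qquad a\log n/p\lesssim c_0,\qquad \nu/a\ \text{ is as small as needed}. \tag{7}$$

**Modified scores.** Define
$$\phi_{ij}(x)=\psi_b(\psi_\sigma(x)-E_{ij})+x-\psi_\sigma(x),\qquad g_{ij}=\delta_{ij}\phi_{ij}/p,\qquad \bar g_{ij}(x)=\mathbb E g_{ij}(x).$$
These functions act entrywise on matrices. Each $\phi_{ij}$ is nondecreasing and $1$-Lipschitz, and equals the Huber score $\psi_b(x-E_{ij})$ for $|x|\le\sigma$.

Call an entry *regular* if it is observed and, in case (b), $|E_{ij}|\le\sigma$. On a regular entry, $g_{ij}$ has slope $1/p$ everywhere. It follows that $\bar g_{ij}$ has slopes in $[1/K,K]$. Also $\bar g_{ij}(0)=0$.

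Each entry is regular with probability at least $q=p/K$. Independent thinning gives i.i.d. Bernoulli$(q)$ variables $\delta^\circ_{ij}$ supported on the regular entries. Put $h_{ij}=\delta^\circ_{ij}/q-1$.

**Leave-one-out paths.** Let $\alpha=\mathbb P(|E_{11}|\le b)$ in the i.i.d. bounded-density version of case (b), and let $\alpha=1$ otherwise. For $0\le t<1$, define
$$g^t(A)=(1-t)\alpha\,w\circ A+t\,g(A),\qquad \bar g^t(A)=(1-t)\alpha\,w\circ A+t\,\bar g(A).$$
For a line $\ell$, obtain $g^{t,\ell}$ from $g^t$ by using $\bar g^t$ on that line. Put $g^{t,0}=g^t$. All slopes are at least $(1-t)/K$. By strong convexity there is therefore a unique $L^\ell=L^\star+\Delta^\ell$ with
$$G^\ell:=-g^{t,\ell}(\Delta^\ell)\in\partial\|L^\ell\|_* .$$
We suppress $t$ in this notation. Define
$$B^\ell=-\bar g^t(\Delta^\ell),\qquad W^\ell=G^\ell-B^\ell,\qquad F^\ell=(I-\widetilde W^\ell)^{-1}\widetilde B^\ell .$$
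Thus $W^\ell$ is $-t(g-\bar g)(\Delta^\ell)$ with line $\ell$ set to zero. For $\ell\ge1$, all these matrices are independent of the data on line $\ell$. By (3),
$$Y(L^\ell)=F^\ell\,Y(L^\ell). \tag{8}$$
So $F^\ell$ controls every singular vector of $L^\ell$, however small its singular value.

We track the quantity
$$\Gamma(t)=\max_{0\le\ell\le2n}\max\Big\{\|\Delta^\ell\|_{\rm fac},\ \|\widetilde\Delta^\ell\|_{2,\infty}^2,\ \|F^\ell\|_{2,\infty}^2,\ \|F^\ell-F^0\|_F^2\Big\},$$
with $\Gamma(t)=\infty$ if some $F^\ell$ is undefined. Let $\mathcal T$ be the set of multiples of $n^{-30}$ in $[0,1-n^{-20}]$.

**Properties of the paths.** The next three lemmas are proved in Appendices A–C.

**Lemma 3.** *There is $\epsilon=\epsilon(K)>0$ such that the following hold with probability $1-O(n^{-100})$.*

*(i) We have $\|h\|\lesssim\sqrt{n/p}$. Moreover, $\|(g-\bar g)(A)\|\le1-\epsilon$ for all $A$ with $\|A\|_{\rm fac}\le a$.*

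*(ii) Let $t\in\mathcal T$, and let $k$ be a line for which $F=F^k$ is defined and $\|\Delta^k\|_\infty\le\sigma$. Let $\delta_k,h_k,\xi_k$ be the $k$th rows of the dilations of $\delta$, $h$ and $(g-\bar g)(\Delta^k)$. With $\beta=\|F\|_{2,\infty}\sqrt{\log n/p}$,*
$$\|F^\top\operatorname{diag}(h_k)F\|\lesssim\beta\|F\|+\beta^2,\qquad \|\operatorname{diag}(\delta_k)F\|\lesssim\sqrt p\,(\|F\|+\beta),$$
$$\|F^\top\xi_k\|\lesssim n^{-1/2}\big(\|F\|_F+\sqrt{\log n}\,(\|F\|+\beta)\big).$$

We work on this event from now on. If $\Gamma(t)\le a$, then for all $\ell$,
$$\|W^\ell\|\le1-\epsilon,\qquad \|B^\ell\|\le2,\qquad \|F^\ell\|\le2/\epsilon,\qquad \beta^2\lesssim c_0. \tag{9}$$
Call a matrix $L$ *admissible* if $\|Y(L)-F^0Y(L)\|\le2\sqrt a$. By (8), every $L^\ell$ is admissible when $\Gamma(t)\le a$.

**Lemma 4.** *Let $t\in\mathcal T$ and $\Gamma(t)\le a$. The difference $D$ of any two admissible matrices satisfies $\sum_{i,j}\delta^\circ_{ij}D_{ij}^2\ge\frac q2\|D\|_F^2$.*

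**Lemma 5.** *Let $t\in\mathcal T$. If $t=0$ or $\Gamma(t)\le a$, then $\Gamma(t)\lesssim\nu$. Moreover, $\|\Delta^\ell\|_F\lesssim\sqrt r$ and $\|\Delta^\ell\|\lesssim\rho$ for all $\ell$.*

**Proof of Lemma 1.** We show by induction that the conclusions of Lemma 5 hold throughout $\mathcal T$. They hold at $0$. Suppose they hold at $t$, and let $t'=t+n^{-30}\in\mathcal T$. By Lemma 3(i),
$$\|g^{t',\ell}(\Delta^\ell)-g^{t,\ell}(\Delta^\ell)\|_F\lesssim n^{-30}\sqrt n .$$
The slopes of $g^{t',\ell}$ are at least $n^{-20}/K$. Monotonicity of the subdifferential then shows that $\Delta^\ell$ moves by $O(n^{-9})$ in Frobenius norm between $t$ and $t'$.

All slopes are $O(n)$, so $G^\ell$, $B^\ell$ and $W^\ell$ move by $O(n^{-8})$. By (9), so does $F^\ell$. Hence $\Gamma(t')\le C\nu+O(n^{-8})\le a$, and Lemma 5 applies at $t'$.

At $t=1-n^{-20}$, take $L^\circ=L^0$ and $G^\circ=G^0$. After undoing the scaling, Lemma 5 gives (4). Also $\|G^0+g(\Delta^0)\|_F\lesssim n^{-20}\sqrt n$. Since $\|\Delta^0\|_\infty\le\sigma/2$, we have $g(\Delta^0)=p^{-1}\mathcal P_\Omega\psi_b(L^\circ-M)$. ∎

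### 3.2 Proof of Lemma 2

Keep $\tau=1$ and $t=1-n^{-20}$. Put $f(L)=\mathcal P_\Omega\psi_{b'}(L-M)/(p\tau')$. Lemma 1 and the closeness of the parameters give
$$e:=\|G^\circ+f(L^\circ)\|_F\lesssim n^{-19}.$$
First let $L'$ minimize (5), with parameters $(\tau',b')$, over the ball $\|L-L^\circ\|_F\le n^{-2}$. Write $D=L'-L^\circ$. There is $\chi\ge0$ such that $G'=-f(L')-\chi D\in\partial\|L'\|_*$. Monotonicity gives
$$\langle f(L')-f(L^\circ),D\rangle+\chi\|D\|_F^2\le e\|D\|_F. \tag{10}$$

The inner product is at least $p\tau'\|f(L')-f(L^\circ)\|_F^2$. It follows that $\chi\|D\|_F\le e$ and $\|G'-G^\circ\|_F\lesssim n^{-10}$. By (3),
$$Y(L')-F^0Y(L')=(I-\widetilde W^0)^{-1}(\widetilde G'-\widetilde G^\circ)Y(L'),$$
so $L'$ is admissible.

Both $L'$ and $L^\circ$ have entrywise error at most $\sigma$. On regular entries, $f$ therefore has slope $1/(p\tau')$ between them. Lemma 4 and (10) give $\|D\|_F\lesssim e$.

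Thus every constrained minimizer lies in the interior of the ball. By convexity, the constrained and unconstrained minimizers coincide. ∎

## 4 Prior art

**Non-uniform sampling.** Negahban and Wainwright [NW12] and Klopp [Klo14] obtain Frobenius bounds under non-uniform designs. Klopp also treats a square-root estimator, and Liu and Weng [LW24] remove the logarithm from her bound. These estimators need an a priori bound $\mathsf a$ on the entries. Their rates scale with $\max\{\sigma,\mathsf a\}$ in place of $\sigma$, and they give no entrywise guarantee of the kind in (4). Klopp's class of designs is wider than ours, since it limits only the marginals from above.

Xi, Yu and Chen [XYC24] prove entry-specific bounds for structured, highly non-uniform designs. Mehrotra et al. [MTVZ26] prove row-wise bounds for a spectral estimator, and these scale with the size of the signal entries.

**Outliers and heavy tails.** Zhang, Yan and Wright [ZYW21] introduced the fully observed form of (1), with a bound that is suboptimal in $n$. Chen et al. [CFMY21] obtain entrywise bounds with randomly signed outliers. Wang and Fan [WF22] handle possibly asymmetric noise with two moments. The last two works assume uniform sampling and a strong signal, and their tuning depends on $\sigma$.

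**Exact completion.** Without noise, order $\mu rn\log n$ uniform samples suffice for nuclear norm minimization [Har26, YCT+26]. Our sample size is larger as a function of $r$.

**Techniques.** Several ingredients come from earlier work.

- Replacing one line by its expectation, and passing from approximate to exact solutions, follow [CCF+20, YM22]. Leave-one-out analyses of convex programs also appear in [EK18, DC20].
- The scale $\theta$ is Huber's concomitant scale; see [Owe07, YM22].
- Identity (8) is a standard resolvent representation of eigenvectors; see, for example, [EBW18]. The induction on $t$ imitates continuity arguments for local laws in random matrix theory.
- The cross-term estimate in Appendix B is of the kind used in [BJ14, CL19].
- Step 1 of Appendix C adapts the basic inequality of [KLT11].

## 5 Discussions

Theorem 1 answers the two questions from [YM22] recalled above, for designs of bounded ratio and for symmetric outliers. Three issues remain open.

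- *Sample size.* Our requirement is quadratic in $r$ for bounded $\rho$, and quartic for the worst designs.
- *The entrywise design factor.* Proposition 1 concerns the spectral norm. We do not know whether the factor $\rho^2$ in the entrywise bound is necessary.
- *Wider models.* The proof does not cover unbounded ratios $p_{ij}/p$ or adversarial outlier signs.

## A Proof of Lemma 3

We use standard tools from [Ver18], together with the following consequence of [LvHY18, Section 4.3]. Let $X\in\mathbb R^{n\times n}$ have independent centered entries bounded by $B$, and suppose the variances on each line sum to at most $s^2$. For every fixed $\eta>0$, with probability $1-O(n^{-200})$,
$$\|X\|\le(2+\eta)s+C_\eta B\sqrt{\log n}. \tag{11}$$
Each estimate below fails with probability $O(n^{-200})$, which allows a union bound over $t$ and $k$. By Markov's inequality, a bound on an $L^{\log n}$ norm gives such an estimate at the cost of a constant factor.

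**Part (i).** The bound on $h$ follows from (11). So does
$$\|g(0)\|\le\Big(2+\frac1{4K}\Big)\frac{v\sqrt{\bar m}}p\le1-2\epsilon, \tag{12}$$
where the last step uses the definition of $\mathcal R$. In case (a) we first truncate the noise at $C\sigma\sqrt{\log n}$. This changes no entry with the required probability, and shifts each mean by $O(\sigma n^{-2})$. The last term of (11) is absorbed because $np\gg\log^2n$.

Put $\phi^\circ_{ij}=\phi_{ij}-\phi_{ij}(0)$ and
$$X=\sup_{\|A\|_{\rm fac}\le a}\|(g-\bar g)(A)-g(0)\| .$$
Let $Z,Z',Z''$ be independent standard Gaussian matrices. By symmetrization, the $L^{\log n}$ norm of $pX$ is at most a constant times that of
$$X'=\sup_{\|x\|=\|y\|=1,\ \|A\|_{\rm fac}\le a}\ \sum_{i,j}Z_{ij}\delta_{ij}x_iy_j\phi^\circ_{ij}(A_{ij}).$$
For $|z|,|z'|\le a$ and real $s,s'$,
$$|s\phi^\circ_{ij}(z)-s'\phi^\circ_{ij}(z')|\le|sz-s'z'|+2a|s-s'| .$$

Condition on $(\delta,E)$. By the last display, the Sudakov–Fernique inequality compares the process defining $X'$ with
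$$\sqrt2\,x^\top(Z'\circ\delta\circ A)y+\sqrt8\,a\,x^\top(Z''\circ\delta)y .$$
Hence $\mathbb E_ZX'\lesssim a\,\mathbb E_Z\|Z\circ\delta\|$. By [BvH16], $\mathbb E_Z\|Z\circ\delta\|\lesssim\sqrt m+\sqrt{\log n}$.

Each variable in the process defining $X'$ has conditional variance at most $a^2$. Gaussian concentration and Chernoff's bound for $m$ therefore give $\|X'\|_{L^{\log n}}\lesssim a\sqrt{np}$. Thus $X\lesssim a\sqrt{n/p}\lesssim c_0$. For small $c_0$ we get $X\le\epsilon$, which with (12) proves (i).

**Part (ii).** Condition on the data off line $k$. This fixes $F$ and $\Delta^k$. The first two bounds follow from matrix Bernstein, applied to $F^\top\operatorname{diag}(h_k)F$ and $F^\top\operatorname{diag}(\delta_k)F$. Their centered summands have norm $O(\|F\|_{2,\infty}^2/p)$ and $O(\|F\|_{2,\infty}^2)$. The variance parameters are $O(\|F\|_{2,\infty}^2\|F\|^2/p)$ and $O(p\|F\|_{2,\infty}^2\|F\|^2)$.

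The second bound also holds in $L^{\log n}$. By scalar Bernstein, so does
$$\|\operatorname{diag}(\delta_k)F\|_F\lesssim\sqrt p\,(\|F\|_F+\beta).$$

For the third bound, symmetrize the centered sum $F^\top\xi_k$ with random signs. The signed variables $\pm\phi_{ij}(\Delta^k_{ij})$ are independent and centered, with sub-Gaussian norm $O(\sigma)$. Given $\delta_k$, the Hanson–Wright inequality bounds the $L^{\log n}$ norm of the symmetrized sum by
$$\frac{C\sigma}p\Big(\|\operatorname{diag}(\delta_k)F\|_F+\sqrt{\log n}\,\|\operatorname{diag}(\delta_k)F\|\Big).$$
Now take the $L^{\log n}$ norm over $\delta_k$ and use $\sigma/\sqrt p\asymp n^{-1/2}$. ∎

## B Proof of Lemma 4

Let $L$ be admissible and put $Y=Y(L)$, so $\|Y\|\le\sqrt2$. Then $\|Y\|_{2,\infty}\le4\sqrt a$, and $\|Y-F^kY\|\le4\sqrt a$ for every line $k$.

Since $\delta^\circ\le\delta$, Lemma 3 and (9) give $\|\operatorname{diag}(h_k)F^k\|\lesssim p^{-1/2}$. Expanding $Y$ around $F^kY$ and using (7), we get
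$$\|Y^\top\operatorname{diag}(h_k)Y\|\lesssim\sqrt{c_0}+\sqrt{a/p}+a/p\lesssim\sqrt{c_0}. \tag{13}$$

Now let $D=L_1-L_2$ with both matrices admissible. Let $U$ hold the left singular vectors of $L_1$, and $V$ the right singular vectors of $L_2$. Then
$$D=UP^\top+QV^\top,\qquad P=D^\top U,\qquad Q=(I-UU^\top)DV,$$
and $\|D\|_F^2=\|P\|_F^2+\|Q\|_F^2$.

Expand $\sum h_{ij}D_{ij}^2$. Applying (13) column by column and row by row bounds the two square terms by $C\sqrt{c_0}\|D\|_F^2$ in absolute value. With subscripts denoting rows, the cross term satisfies
$$\Big|\sum_{i,j}h_{ij}\langle U_i\otimes Q_i,\ P_j\otimes V_j\rangle\Big|\le\|h\|\,\|U\|_{2,\infty}\|V\|_{2,\infty}\|P\|_F\|Q\|_F\lesssim c_0\|D\|_F^2 .$$
For small $c_0$ we obtain $|\sum h_{ij}D_{ij}^2|\le\frac12\|D\|_F^2$, which proves the lemma. ∎

## C Proof of Lemma 5

Write $L^\star=L_0+T$, where $L_0$ contains the SVD terms with $\omega_k=1$. By Assumption 3, $L_0$ has rank at most $r$, and its singular vector matrices $U_0,V_0$ have row norms at most $\sqrt{\nu_0}$. Moreover,
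$$U_0^\top T=0,\quad TV_0=0,\quad \|T\|_F\lesssim\sqrt r,\quad \|\widetilde T\|_{2,\infty}\lesssim\sqrt{\nu_0},\quad \|T\|_{\rm fac}\lesssim\nu_0 .$$
Assume first that $\Gamma(t)\le a$. We drop the superscript $\ell$ when only one problem is involved.

**Step 1: Frobenius and spectral norms.** Put $A=L-L_0=\Delta+T$ and $A_\perp=(I-U_0U_0^\top)A(I-V_0V_0^\top)$. Choose $G_0\in\partial\|L_0\|_*$ with $\langle G_0,A\rangle=\langle U_0V_0^\top,A\rangle+\|A_\perp\|_*$.

We have $\langle B+W-G_0,A\rangle\ge0$, $\|W\|\le1$ and $\operatorname{rank}(A-A_\perp)\le2r$. Hence
$$-\langle B,A\rangle\le\sqrt{2r}\,\|W\|\,\|A\|_F-\langle U_0V_0^\top,A\rangle\le3\sqrt r\,\|A\|_F. \tag{14}$$
The left side is at least $\|\Delta\|_F^2/K-K\|\Delta\|_F\|T\|_F$. Thus $\|\Delta\|_F\lesssim\sqrt r$, and also $\|F\|_F\lesssim\sqrt r$.

This gives $\|\Delta\|\lesssim\rho$ when $\rho=\sqrt r$. In the remaining situations we have
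$$|\bar g^t_{ij}(x)-\alpha w_{ij}x|\lesssim tx^2/\sigma .$$
Indeed, the left side vanishes in case (a). In the bounded-density case, the derivative of $\mathbb E\phi_{ij}$ is $\mathbb P(|x-E_{ij}|\le b)$ for $|x|<\sigma$ and $1$ for $|x|>\sigma$. In either range it differs from $\alpha$ by $O(|x|/\sigma)$.

The spectral norm of a matrix is at most its largest absolute line sum. Therefore
$$\alpha\|w\circ\Delta\|\le\|B\|+Ct\|\widetilde\Delta\|_{2,\infty}^2/\sigma\lesssim1 .$$
Multiplying entrywise by $[1/w_{ij}]$ gives $\|\Delta\|\lesssim\rho$.

**Step 2: The omitted line.** Let $\ell$ be row $i$; columns are handled by transposition. Put $x=\Delta^\top e_i$ and $y=-G^\top e_i$. Since $W$ vanishes on this row, $\langle x,y\rangle\ge\|x\|^2/K$ and $\|y\|\le K\|x\|$.

Let $u=U_0U_0^\top e_i$ and $z=e_i-u$. Then $\|u\|\le\sqrt{\nu_0}$ and $z^\top L_0=0$. Hence
$$L^\top z=x+x',\qquad x'=T^\top e_i-\Delta^\top u,\qquad \|x'\|\lesssim\rho\sqrt{\nu_0}.$$
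By (3), $0\le z^\top LG^\top z=\langle x+x',-y-G^\top u\rangle$. This gives
$$\|x\|^2/K\le\|x\|\sqrt{\nu_0}+\|x'\|\big(K\|x\|+\sqrt{\nu_0}\big),$$
so $\|x\|\lesssim\rho\sqrt{\nu_0}$. Since $F=\widetilde B+\widetilde WF$, row $\ell$ of $F^\ell$ equals row $\ell$ of $\widetilde B^\ell$. We conclude that
$$\|e_\ell^\top\widetilde\Delta^\ell\|+\|e_\ell^\top F^\ell\|\lesssim\sqrt\nu. \tag{15}$$

**Step 3: Restoring the line nearly preserves optimality.** Let $G^+=-g^t(\Delta^\ell)=G^\ell+\Xi$. The matrix $\Xi$ is supported on line $\ell$, and $\widetilde\Xi=-t(e_\ell\xi_\ell^\top+\xi_\ell e_\ell^\top)$.

Lemma 3(i) gives $\|W^\ell+\Xi\|\le1-\epsilon$ and $\|\xi_\ell\|\le1$. By Lemma 3(ii), Step 1 and (15),
$$\eta:=\|\widetilde\Xi F^\ell\|_F\le\|(F^\ell)^\top\xi_\ell\|+\|e_\ell^\top F^\ell\|\lesssim\sqrt\nu .$$

We claim that $\|G^+\|\le1+C\eta$. Let $R=I-\widetilde W^\ell$, so that $\epsilon I\preceq R\preceq2I$. Put
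$$X=R^{-1/2}\widetilde\Xi R^{-1/2},\qquad Z=R^{-1/2}\widetilde B^\ell R^{-1/2}.$$
The bounds on $G^\ell$ and $W^\ell+\Xi$ give $Z\preceq I$ and $X\preceq(1-\epsilon/2)I$. Also $XZ=R^{-1/2}\widetilde\Xi F^\ell R^{-1/2}$, so $\|XZ\|\le\eta/\epsilon$.

Suppose that $(X+Z)y=sy$ with $s>1$ and $\|y\|=1$. Then
$$(sI-X)(sI-Z)y=XZy,$$
and so $(\epsilon/2)(s-1)\le\eta/\epsilon$. It follows that
$$I-\widetilde G^+=R^{1/2}(I-X-Z)R^{1/2}\succeq-C\eta I .$$
The top eigenvalue of $\widetilde G^+$ is $\|G^+\|$, which proves the claim.

Let $U,V$ be the singular vectors of $L^\ell$. In the rest of this step, the subscript $\perp$ denotes compression to their orthogonal complements. By (8),
$$\|\Xi-\Xi_\perp\|_F\le\|\widetilde\Xi\,Y(L^\ell)\|_F\le\sqrt2\,\eta .$$
The matrix $G^+_\perp$ differs from the contraction $G^\ell_\perp$ by a matrix of rank at most one. So at most one of its singular values exceeds $1$, and by the claim the excess is $O(\eta)$. Reduce that singular value to $1$ and add $UV^\top$. This produces
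$$G^\sharp\in\partial\|L^\ell\|_*\qquad\text{with}\qquad\|G^\sharp-G^+\|_F\lesssim\eta. \tag{16}$$

**Step 4: Stability.** Put $D=\Delta^0-\Delta^\ell$ and $\mathcal Q=\langle g^t(\Delta^0)-g^t(\Delta^\ell),D\rangle$. Lemma 4 gives
$$\mathcal Q\ge\frac{1-t}K\|D\|_F^2+\frac tp\sum_{i,j}\delta^\circ_{ij}D_{ij}^2\ge\frac{\|D\|_F^2}{2K}.$$
On the other hand, $\langle G^0-G^\sharp,D\rangle\ge0$ and (16) give $\mathcal Q\lesssim\eta\|D\|_F$. Hence $\|D\|_F\lesssim\eta$ and $\mathcal Q\lesssim\eta^2$.

Let $J=t[g(\Delta^0)-g(\Delta^\ell)]$. This matrix is supported on $\Omega$. Each $g_{ij}$ is monotone and $1/p$-Lipschitz, so $p\|J\|_F^2\le\mathcal Q$. For every line $k$,
$$\|\operatorname{diag}(\delta_k)F^\ell\|\le\|\operatorname{diag}(\delta_k)F^k\|+2\sqrt a\lesssim\sqrt p .$$
Summing over the rows of $\widetilde J$ gives $\|\widetilde JF^\ell\|_F^2\lesssim p\|J\|_F^2\lesssim\eta^2$.

We also have the two identities
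$$W^0-W^\ell=\Xi-J+t[\bar g(\Delta^0)-\bar g(\Delta^\ell)],$$
$$F^0-F^\ell=(I-\widetilde W^0)^{-1}\big[\widetilde B^0-\widetilde B^\ell+(\widetilde W^0-\widetilde W^\ell)F^\ell\big].$$
The functions $\bar g$ and $\bar g^t$ are $K$-Lipschitz. Combining these facts with (9) yields
$$\|\Delta^0-\Delta^\ell\|_F+\|F^0-F^\ell\|_F\lesssim\sqrt\nu. \tag{17}$$

**Step 5: Rows and entries.** For any $\ell$ and any line $k$, compare problem $\ell$ with problem $k$ by (17), and then use (15). This gives
$$\|\widetilde\Delta^\ell\|_{2,\infty}+\|F^\ell\|_{2,\infty}\lesssim\sqrt\nu .$$
By (8), the right singular vectors $V$ of $L=L^\ell$ satisfy $\|V\|_{2,\infty}\lesssim\sqrt\nu$. Since $(I-U_0U_0^\top)A=(I-U_0U_0^\top)L$,
$$\Delta=U_0(U_0^\top\Delta)+\big[(I-U_0U_0^\top)AV\big]V^\top-T .$$
The columns of $U_0^\top\Delta$ have norm $O(\sqrt\nu)$. The rows of the bracketed matrix have norm $O(\sqrt\nu+\rho\sqrt{\nu_0})=O(\sqrt\nu)$. Hence $\|\Delta\|_{\rm fac}\lesssim\nu$, and so $\Gamma(t)\lesssim\nu$.

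Finally, at $t=0$ all the problems coincide and $W=0$. Steps 1, 2 and 5 then need no hypothesis on $\Gamma$, and (17) is trivial. ∎

## D Proofs of Corollary 1 and Proposition 1

In case (a), put $\tau=\lambda\widehat\theta/p$. Optimality gives $G\in\partial\|\widehat L\|_*$ with
$$\tau G=-w\circ\Delta+W,\qquad W=p^{-1}\mathcal P_\Omega E-(\delta/p-w)\circ\Delta .$$
By (11), the second term of $W$ has norm $O(\sqrt{n/p}\,\|\Delta\|_{\rm fac})$. With (4) and (12), this yields
$$\|W\|\le\Big(2+\frac1{3K}\Big)\frac{\sigma\sqrt{\bar m}}p .$$
The proof of Theorem 1 gives $\tau\ge C_\lambda(1-\epsilon_0)^2\sigma\sqrt{\bar m}/p$. Hence $\|W\|<\tau$, and $\|W\|\le\tau/8$ when $C_\lambda=32$. Below we rescale so that $\tau=1$.

**Proof of Corollary 1.** Here $\widehat L+G=L^\star+W$. The left side has exactly $\operatorname{rank}\widehat L$ singular values above $1$. By Weyl's inequality, $\operatorname{rank}\widehat L\le r$.

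Let $U,V$ be the singular vectors of $L^\star$. The matrix $U^\top\widehat LV$ has least singular value at least $\sigma_{\min}/2$. Its Schur complement in $\widehat L$ must therefore vanish, which means
$$\Delta_\perp:=(I-UU^\top)\Delta(I-VV^\top)=(I-UU^\top)\Delta V\,(U^\top\widehat LV)^{-1}\,U^\top\Delta(I-VV^\top).$$
By (4), $\|\Delta_\perp\|_\infty\lesssim\nu/\sigma_{\min}\lesssim\nu/\sqrt{\log n}$ and $\|\Delta-\Delta_\perp\|_\infty\lesssim\sqrt{\nu_0\nu}$. Since $\nu\lesssim\nu_0\log n$, both terms are $O(\nu_0\sqrt{\log n})$. Undoing the scaling gives the result. ∎

**Proof of Proposition 1(i).** Let $A$ be the Kronecker product of an $r\times r$ Hadamard matrix with the all-ones matrix of order $n/r$. Then $A=(n/\sqrt r)UV^\top$, where $U$ and $V$ have $r$ orthonormal columns and incoherence $1$. Take $K=32$,
$$w_{ij}=(3+A_{ij})/2,\qquad L^\star=sUV^\top,\qquad s=n\sigma\sqrt{n/p}.$$
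Theorem 1 applies. After rescaling, $s\asymp n$ and $\|\Delta\|_F\lesssim\sqrt r$.

From $\langle G,\widehat L\rangle=\|\widehat L\|_*\ge\langle UV^\top,\widehat L\rangle$ we get
$$\langle G,UV^\top\rangle\ge r-2\|\Delta\|_*/s\ge7r/8 .$$
Thus $\langle-w\circ\Delta,UV^\top\rangle\ge3r/4$, and so $\|\Delta\|_F\ge3\sqrt r/8$. The argument for the first inequality in (14), with $T=0$, gives
$$-\langle UV^\top,\Delta\rangle\ge\|\Delta\|_F\big(\|\Delta\|_F-\sqrt{2r}/8\big)\ge r/14 .$$

Let $x$ be the unit vector with all coordinates $n^{-1/2}$. Then
$$x^\top(w\circ\Delta)x=\frac32\,x^\top\Delta x+\frac{\langle UV^\top,\Delta\rangle}{2\sqrt r}.$$
Since $\|w\circ\Delta\|\le9/8$, we obtain $\frac32\|\Delta\|\ge\sqrt r/28-9/8$. For large $r$ this is the claim. ∎

**Proof of Proposition 1(ii).** We use the original scale. Here $\lambda=C_\lambda/\sqrt n$, and optimality gives $\|E-\Delta\|\le\lambda\|E-\Delta\|_F$.

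Fix $c_1\in(C_\lambda,2)$. With probability tending to one, $\|E\|_F=(1+o(1))\sigma n$. So if $\|\Delta\|_F\le c_2\sigma n$ for a small enough $c_2>0$, then $\|E-\Delta\|\le c_1\sigma\sqrt n$. Mirsky's inequality and the quarter-circle law for the singular values $s_k(E)$ then give
$$\|\Delta\|_F^2\ge\sum_k\big(s_k(E)-c_1\sigma\sqrt n\big)_+^2\ge c_3\sigma^2n^2 ,$$
where $c_3>0$ depends only on $c_1$. In either case $\|\Delta\|_F\ge\min\{c_2,\sqrt{c_3}\}\,\sigma n$. ∎

**The noiseless case.** Suppose that $E=0$ and that $L^\star$ is $\mu$-incoherent of rank $r$. Keep the sample size condition and the tuning of case (a). Lemmas 1 and 2 use only upper bounds on the noise, so they apply with every $\sigma>0$. By (6), $\widehat\theta\le2\sigma\sqrt N$ with probability $1-O(n^{-3})$, uniformly in $\sigma$. Letting $\sigma\downarrow0$ shows that $\widehat\theta=0$ with the same probability.

Thus $\widehat L$ is an interpolant of least nuclear norm. By [Har26, Theorem 1.1], if $np\ge C\mu r\log(2n)$, then $L^\star$ is the unique such interpolant of a uniform Bernoulli$(p)$ sample with probability at least $1-(2n)^{-3}$. The set $\Omega$ can be coupled to contain such a sample. Hence $\widehat L=L^\star$ with probability $1-O(n^{-3})$.
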